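# Approximating Conditional Mutual Information for Mixed Random Vectors using the Fewest Joint Histograms

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to measure conditional dependence in mixed data is to discretize each variable once and compute every conditional mutual information (CMI) from the resulting table. We determine when this can be correct in the limit. A family of CMIs can be approximated by one sequence of histograms, for every distribution, if and only if the variables can be ordered so that in each CMI one side precedes the conditioning set. Otherwise there is a density, bounded away from zero, on which the error diverges along every sequence of increasingly fine discretizations, whatever the shape of the bins. This already happens for three variables. For $k$ variables, we show that exactly $k-1$ histograms are needed to obtain all CMIs between pairs, and $\Theta(\log\log k)$ if the conditioning sets have at most a fixed size $s\ge2$. Finally, the Markov property of an undirected graph can always be preserved in the limit if and only if the graph is chordal.

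## 1 Introduction

Structure learning and feature selection require many conditional mutual informations of the same random vector. Within one run of a causal discovery algorithm, a variable is tested for dependence at one moment and conditioned on at the next. If the data contain continuous or discrete-continuous mixture variables, it is convenient to discretize once and use the same table throughout [5, 12].

For unconditional mutual information this is safe, since refining the bins recovers the true value for every distribution [3]. Marx, Yang and van Leeuwen [11] carry the approach over to CMI for mixture variables. They learn one joint histogram, with a score that treats all variables alike, and compute four entropies from it. Their consistency argument presupposes that these entropies are finite. Mixed data need not satisfy such a condition. For instance, two variables that take the same continuous value with positive probability have infinite mutual information.

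Without finiteness, a poorly chosen grid can give the wrong limit. The more basic question is whether a good grid exists at all. If it does, the task is to find a criterion that selects it. If it does not, no criterion can help, and we need to know how many different grids are required.

We answer both questions. After fixing definitions in Sec. 2, we show in Sec. 3 that in the worst case a discretization can do no more than rank the variables from coarse to fine. The main step is a density built from randomness extractors, whose lower bound holds against arbitrary measurable bins. In Sec. 4 we characterize the families of CMIs for which one histogram suffices, and count the histograms needed for structure learning. In Sec. 5 we treat conditional independences that hold exactly, and find a dichotomy between chordal and non-chordal Markov networks. Earlier work is discussed in Sec. 6. All proofs are in the Supplementary Material.

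## 2 Discretizing Mixed Random Vectors

Let $X=(X_1,\dots,X_k)$ be a real random vector with an arbitrary law, and let $[k]=\{1,\dots,k\}$. A *triple* $t=(A,B\mid C)$ consists of disjoint nonempty subsets of $[k]$. We call $A$ and $B$ its *sides* and write
$$I_t=I(X_A;X_B\mid X_C)\in[0,\infty].$$
We use the general definition of CMI: the supremum of $I(F;F'\mid X_C)$ over finite-valued functions $F$ of $X_A$ and $F'$ of $X_B$. It satisfies the chain rule and the data processing inequality [20]. Logarithms are to base 2.

A *discretization* $q=(q_1,\dots,q_k)$ consists of Borel maps from $\mathbb R$ to countable sets. The fibres of $q_v$ are its *bins*. We call $q$ a *histogram* if each variable has finitely many bins, each an interval or a point. We write $qX_A=(q_v(X_v))_{v\in A}$ and
$$I_t(q)=I(qX_A;qX_B\mid qX_C).$$
For a histogram, $I_t(q)$ is the population value of the estimator in [11], because the bin volumes cancel.

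**Definition 2.1.** A sequence $(q^n)$ of discretizations is *fine* if, for every $v$ and every Borel set $E$, there are unions $E_n$ of bins of $q^n_v$ with $P(X_v\in E\,\triangle\,E_n)\to0$.

Histograms whose bin widths shrink to zero on every bounded set are fine. They need not be nested.

**Lemma 2.1.** *For every fine sequence, $\liminf_n I_t(q^n)\ge I_t$. If $I(X_A;X_C)$ or $I(X_B;X_C)$ is finite, then $I_t(q^n)\to I_t$.*

Thus, in the limit, discretization can only overestimate CMI. When several discretizations are available, the natural way to combine them is to take the smallest value.

## 3 Ordered Histograms

Spurious dependence arises when the bins of $X_C$ hide something that the bins of both sides reveal. This suggests making one side much coarser than the conditioning set.

**Definition 3.1.** A linear order on $[k]$ *respects* $(A,B\mid C)$ if all of $A$ precedes all of $C$, or all of $B$ precedes all of $C$.

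### 3.1 Every Order Can Be Realized

**Lemma 3.1.** *For every law and every linear order, there is a fine sequence of histograms with $I_t(q^n)\to I_t$ for all triples that the order respects.*

### 3.2 Nothing Better Is Possible

One might hope to gain more by aligning the bins of different variables, or by allowing bins that are not intervals. Our main theorem rules this out. An *antichain* is a family of sets none of which contains another.

**Theorem 3.1.** *Let $\mathcal C$ be an antichain of nonempty subsets of $[k]$, and let $0<\varepsilon<1$. There is a probability density $f\ge1-\varepsilon$ on $[0,1)^k$ with the following properties.*

1. *Every triple with conditioning set in $\mathcal C$ has $I_t\le\varepsilon$.*
2. *For every fine sequence $(q^n)$ of discretizations, there are linear orders $\prec_n$ and numbers $M_n\to\infty$ such that $I_t(q^n)\ge M_n$ for every triple with conditioning set in $\mathcal C$ that $\prec_n$ does not respect.*
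3. *$\int f(\log^+f)^p<\infty$ for all $0<p<1$.*

The range of $p$ is optimal. If $\int f\log^+f<\infty$, all mutual informations between disjoint sets of variables are finite, and every fine sequence converges by Lemma 2.1.

The idea of the proof is as follows. We cut the binary expansion of each variable into blocks of rapidly growing length. With small probability, several variables share in block $\ell$ a word extracted from block $\ell+1$ of a conditioning variable, using a short random seed. The exact conditioning variable leaves only the seed unknown, so the true CMI is small. If its bins lose a tenth of the information in block $\ell+1$, however, then with constant probability the shared word looks nearly uniform. A conditioning variable must therefore be resolved strictly further than one of the sides, and the number of resolved blocks defines the order.

## 4 The Number of Histograms

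### 4.1 One Histogram

Let $\mathcal T$ be a family of triples. A *knot* of $\mathcal T$ is a nonempty set $U\subseteq[k]$ such that every element of $U$ lies in the conditioning set of a triple in $\mathcal T$ whose two sides both meet $U$.

**Theorem 4.1.** *The following are equivalent.*

- *(a) Every law admits a fine sequence of histograms with $I_t(q^n)\to I_t$ for all $t\in\mathcal T$.*
- *(b) Every density on $[0,1)^k$ that is bounded away from zero admits a fine sequence of discretizations with this property.*
- *(c) $\mathcal T$ has no knot.*
- *(d) Some linear order respects every triple in $\mathcal T$.*

*If they fail, then for every $0<\varepsilon<1$ there are a density $f\ge1-\varepsilon$ and a subfamily $\mathcal T_0$ such that $\max_{t\in\mathcal T_0}I_t\le\varepsilon$, while $\max_{t\in\mathcal T_0}I_t(q^n)\to\infty$ along every fine sequence.*

The proof includes a greedy procedure that finds either an order or a knot in polynomial time. For example, any two of
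$$I(X_1;X_2\mid X_3),\qquad I(X_1;X_3\mid X_2),\qquad I(X_2;X_3\mid X_1)\tag{4.1}$$
can always be approximated together, but the three have a knot.

### 4.2 Several Histograms

For $1\le s\le k-2$, let $h(k,s)$ be the least $r$ such that every law on $\mathbb R^k$ admits $r$ fine sequences $(q^{n,1}),\dots,(q^{n,r})$ of histograms with
$$\min_{a\le r}I_t(q^{n,a})\to I_t\qquad\text{for all }t=(i,j\mid C)\text{ with }|C|\le s.$$
Both the histograms and the one that attains the minimum may depend on the law.

**Theorem 4.2.** *The number $h(k,s)$ equals the least number of linear orders on $[k]$ such that, in every set of $s+2$ variables, at least $s+1$ come first in one of the orders. It does not change if arbitrary discretizations are allowed, or if only densities bounded away from zero on $[0,1)^k$ are considered. In particular,*
$$h(k,1)=2,\qquad h(k,k-2)=k-1,$$
*and for $s\ge2$,*
$$\log\log k<h(k,s)\le1+s\,2^s\ln\bigl(2\lceil\log k\rceil\bigr).$$

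By the chain rule, every CMI is a sum of CMIs between pairs. Hence $k-1$ histograms give access to all of the exponentially many CMIs of an arbitrary mixed random vector.

### 4.3 Learned Histograms

A score that treats the variables symmetrically selects the same histogram for the three quantities in (4.1). The next result applies to any such score.

**Corollary 4.1.** *For every $0<\varepsilon<1$ there is a density on $[0,1)^3$ whose three CMIs (4.1) are at most $\varepsilon$ and for which the following holds. Let $q^n$ be a histogram with at most $n/(\log n)^4$ cells, selected by any rule from $n$ independent observations. If $(q^n)$ is almost surely fine, the largest of the three plug-in estimates tends to infinity almost surely.*

Divergence requires infinite information. For bounded densities, the same obstruction appears as an unbounded cost in the number of bins.

**Corollary 4.2.** *For all $0<\varepsilon<1$ and $M>0$, there are a histogram $q^0$ and two histograms $q',q''$ refining it with the following property. For every $K$ there is a bounded density $f\ge1-\varepsilon$ on $[0,1)^3$ such that:*

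- *each triple in (4.1) has $I_t\le\varepsilon$ and $\min\{I_t(q'),I_t(q'')\}\le\varepsilon$;*
- *every discretization $q$ that refines $q^0$ and has at most $K$ bins per variable has $I_t(q)\ge M$ for one of these triples.*

## 5 Graphical Models

The CMIs in Theorem 3.1 are small, but need not vanish. We now consider exact independences. A law is *Markov* to a graph if $I_t=0$ for all its separations, meaning d-separations in the directed case. We say that a graph *survives discretization* if every law that is Markov to it admits a fine sequence of histograms with $I_t(q^n)\to0$ for all separations. By Lemma 2.1, such a sequence also retains every true dependence.

**Theorem 5.1.** *Every directed acyclic graph survives discretization. An undirected graph $G$ survives discretization if and only if it is chordal. If $G$ is not chordal, there is a density on $[0,1)^k$, bounded away from zero and factorizing over the edges of $G$, such that*
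$$\max_{i,j\text{ non-adjacent}}I\bigl(q^nX_i;\,q^nX_j\mid q^nX_{[k]\setminus\{i,j\}}\bigr)\to\infty$$
*along every fine sequence of discretizations.*

The CMI of a triple is a lower bound on the Kullback–Leibler divergence to any law in which that independence holds. As the bins shrink, this pairwise Markov network therefore moves arbitrarily far from every discrete Markov network on its own graph.

## 6 Related Work

The approximation of mutual information by finite partitions is classical [3]. Wyner's definition of CMI [20] partitions the two sides and keeps the conditioning variable exact. Lemmas 2.1 and 3.1 follow from this theory by standard arguments. Our contribution is the converse to Lemma 3.1 and the characterizations that follow from it and from its exact version in Sec. 5.

Friedman and Goldszmidt [5] and Monti and Cooper [12] learn one discretization for a whole Bayesian network. Marx et al. [11] learn a joint histogram for the variables of a query, whereas Cabeli et al. [2] optimize separate partitions for separate mutual information terms. It is well known that a given discretization can destroy conditional independence. Sun et al. [17] correct for this under a latent Gaussian model, and Zhou and Zhang [21] bound the error of dyadic bins under Hölder conditions. We are not aware of an earlier lower bound of the present kind, which holds for all fine discretizations of a fixed density.

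Limits on testing conditional independence from samples are studied in [1, 15, 18]. The obstruction here is of a different nature, since it persists when the distribution is known.

Our proofs borrow two ideas. Extractors, and their use against an observer who retains only part of a random string, are due to Nisan and Zuckerman [13]. Their existence by random choice is standard [14]. The covering problem in Theorem 4.2 is a variant of one posed by Dushnik [4], and our estimates for it adapt the arguments of Spencer and Hajnal [16].

## 7 Conclusion

Whether one joint histogram can approximate a family of CMIs for all mixed random vectors is decided by an ordering condition, and bins of arbitrary shape do not help when it fails. The same principle determines how many histograms structure learning needs, and it singles out the chordal graphs among Markov networks.

Our positive results concern approximation. The resolutions in Lemma 3.1 depend on the law, and we do not claim that they can be learned without assumptions. It remains open which other classes of conditional independence models, such as chain graphs, survive discretization.

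## Supplementary Material

We use three consequences of the chain rule. First, for a discrete variable $L$, expanding $I(Y;Y',L\mid Z)$ in two ways gives
$$I(Y;Y'\mid Z)\le I(Y;Y'\mid Z,L)+H(L),\qquad I(Y;Y'\mid Z,L)\le I(Y;Y'\mid Z)+H(L).\tag{S.1}$$
Second, suppose two laws satisfy $P\ge\pi Q$. Then $P$ is a mixture of $Q$ and another law, and taking $L$ to be the mixture indicator gives
$$I_P(Y;Y'\mid Z)\ge\pi\,I_Q(Y;Y'\mid Z)-1.\tag{S.2}$$
Third, for finite-valued $F,F'$, expanding $I(F,Y;F',Y'\mid Z)$ gives
$$I(Y;Y'\mid Z)\ge I(F;F'\mid Z)-H(F\mid Y)-H(F'\mid Y').\tag{S.3}$$

### S.1 Proof of Lemma 2.1

Let $D\subseteq[k]$. The functions $g\in L^2(\sigma(X_D))$ with $E[g\mid q^nX_D]\to g$ in $L^2$ form a closed subspace. By fineness it contains the indicators of product sets, so it is the whole space. Entropy is bounded and continuous on a finite simplex. Hence, for every finite-valued $F$,
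$$H(F\mid q^nX_D)\to H(F\mid X_D).\tag{S.4}$$

Let $F,F'$ be finite-valued functions of $X_A,X_B$. By (S.3) and (S.4),
$$I_t(q^n)\ge I(F;F'\mid q^nX_C)-H(F\mid q^nX_A)-H(F'\mid q^nX_B)\to I(F;F'\mid X_C).$$
Taking the supremum proves the first claim.

The same argument works for empty $C$. Together with data processing, it shows that all unconditional mutual informations converge. If $I(X_A;X_C)<\infty$, we may therefore pass to the limit in
$$I_t(q^n)=I(q^nX_A;q^nX_{B\cup C})-I(q^nX_A;q^nX_C).$$
The other case is symmetric. ∎

### S.2 Proof of Lemma 3.1

Assume the order is $1\prec\dots\prec k$. Let $g^m$ divide $[-m,m)$ into dyadic intervals of length $2^{-m}$, with the two remaining half-lines as further bins. These partitions are nested and generate the Borel sets, so they form a fine sequence.

Fix $n$. We choose $n\le m_1\le\dots\le m_k$ in turn and set $q_v=g^{m_v}$. By (S.4), we can take $m_v$ so large that
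$$H(qX_A\mid g^{m_v}X_C)\le H(qX_A\mid X_C)+1/n$$
for all $A\subseteq\{1,\dots,v-1\}$ and all $C\subseteq[k]$.

Suppose $A$ precedes $C$, and let $v=\min C$. Since $qX_C$ determines $g^{m_v}X_C$,
$$
\begin{aligned}
I_t(q)&=H(qX_A\mid qX_C)-H(qX_A\mid qX_{B\cup C})\\
&\le H(qX_A\mid X_C)+1/n-H(qX_A\mid X_{B\cup C})\le I_t+1/n.
\end{aligned}
$$
The resulting sequence is fine, so Lemma 2.1 supplies the matching lower bound. ∎

### S.3 Proof of Theorem 3.1

We first construct the extractors, then show that they turn a loss of resolution into dependence, and finally define the density. For $\ell\ge1$, put
$$N_\ell=40^\ell,\qquad b_\ell=\lceil\log N_\ell\rceil+11.$$
Then $b_\ell<N_\ell$ and $2048N_\ell\le2^{b_\ell}\le4096N_\ell$.

**Lemma S.1.** *There is a map $\mathrm{Ext}_\ell:\{0,1\}^{N_{\ell+1}}\times\{0,1\}^{b_\ell}\to\{0,1\}^{N_\ell}$ whose output begins with its second argument and which has the following property. If $\max_rP(R=r)\le2^{-N_\ell}$, and $S$ is uniform and independent of $R$, then $\mathrm{Ext}_\ell(R,S)$ is within total variation distance $1/10$ of uniform.*

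*Proof.* Write $N=N_\ell$, $J=2^N$ and $D=2^{b_\ell}$. Choose the last $N-b_\ell$ output bits independently and uniformly for each input. Fix a set of $J$ values of the first argument and a set $T\subseteq\{0,1\}^N$. Among the $JD$ corresponding outputs, the fraction in $T$ has mean $|T|/J$. By Hoeffding's inequality [7], it exceeds its mean by more than $1/10$ with probability at most $e^{-JD/50}$.

There are at most $2^{40NJ+J}$ choices of the two sets, and $D/50\ge40N>(40N+1)\ln2$. Some map therefore works whenever $R$ is uniform on $J$ points. Every law with point masses at most $1/J$ is a mixture of such laws. ∎

The *equivocation* of a channel is the conditional entropy of a uniform input given the output.

**Lemma S.2.** *Let $R$ and $S$ be independent and uniform, and let $W=\mathrm{Ext}_\ell(R,S)$. Obtain $Y_0$ from $R$, and $Y_1,Y_2$ from $W$, through channels with countable outputs and independent noise. Suppose that the channels for $Y_1$ and $Y_2$ have equivocation at most $N_\ell/5$, and that $H(R\mid Y_0)>N_{\ell+1}/10$. Then*
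$$I(Y_1;Y_2\mid Y_0)\ge N_\ell/150-2.$$

*Proof.* Write $N=N_\ell\ge40$. Let $\sigma=-\log p(R\mid Y_0)$, where $p$ is the conditional mass function, so that $E\sigma>4N$. As $R$ has $2^{40N}$ values, $P(\sigma>40N+u)\le2^{-u}$ for $u\ge0$. Thus $E(\sigma-40N)^+<2$. From
$$\sigma\le2N+38N\,\mathbf 1\{\sigma>2N\}+(\sigma-40N)^+$$
we obtain $P(\sigma>2N)\ge(2N-2)/(38N)\ge1/20$. The event
$$\Gamma=\{\sigma>2N\}\cap\{P(\sigma>2N\mid Y_0)\ge1/40\}$$
consequently has probability at least $1/40$.

Condition on $\Gamma$ and $Y_0=y$. Every value of $R$ now has probability at most $40\cdot2^{-2N}\le2^{-N}$. The conditioning event depends only on $(R,Y_0)$. Hence $S$ remains uniform and independent of $R$, and the channels for $Y_1,Y_2$ are unchanged. By Lemma S.1, $W$ is within $1/10$ of a uniform word $\tilde W$.

For any channel with outputs $Y,\tilde Y$ on these two inputs, couple the pairs so that the event $\Delta=\{(W,Y)=(\tilde W,\tilde Y)\}$ has probability at least $9/10$. Then
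$$H(W\mid Y)\le1+N/10+P(\Delta)H(\tilde W\mid\tilde Y,\Delta)\le1+N/10+H(\tilde W\mid\tilde Y),$$
and the same holds with the pairs exchanged. Apply this to the two given channels and to the constant channel. By (S.3) with $F=F'=W$,
$$I(Y_1;Y_2\mid Y_0=y,\Gamma)\ge N-2N/5-3(N/10+1)=3N/10-3.$$
Finally, (S.1) with $L=\mathbf 1_\Gamma$ gives $I(Y_1;Y_2\mid Y_0)\ge(3N/10-3)/40-1\ge N/150-2$. ∎

**Blocks and depth.** Call the first binary digit of $x\in[0,1)$ its *tag*; it is used only in Sec. S.7. Split the remaining digits into consecutive blocks $x^{(1)},x^{(2)},\dots$ of lengths $N_1,N_2,\dots$.

Let $\xi$ be uniform on $[0,1)$. We say that $q_v$ *resolves* block $\ell$ if
$$H(\xi^{(\ell)}\mid q_v(\xi))\le N_\ell/10.$$
The *depth* $d(q_v)\ge0$ is the largest $\ell$ such that blocks $1,\dots,\ell$ are all resolved.

The depth is finite. Indeed, some finite number $J$ of bins cover at least half of $[0,1)$. This gives $I(\xi^{(\ell)};q_v(\xi))\le\log(J+1)+N_\ell/2$, so large blocks are not resolved.

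If the density of $X$ is bounded away from zero, a fine sequence for $X$ is also fine for the uniform law. By (S.4),
$$\min_v d(q^n_v)\to\infty.\tag{S.5}$$

**The density.** Let $\eta>0$ be small. Draw a label $\Lambda$ that equals $(C,c,\ell)$ with probability $\pi_\ell=\eta\ell/N_\ell$, for each $C\in\mathcal C$, $c\in C$ and $\ell\ge1$. With the remaining probability, $\Lambda=0$.

Start from independent uniform variables $X_1,\dots,X_k$. If $\Lambda=0$, leave them unchanged. If $\Lambda=(C,c,\ell)$, draw an independent uniform seed $S$ and overwrite block $\ell$ of every $X_v$ with $v\notin C$ by
$$W=\mathrm{Ext}_\ell\bigl(X_c^{(\ell+1)},S\bigr).$$
The conditional law $Q_{C,c,\ell}$ has a density bounded by $2^{kN_\ell}$, so $X$ has a density $f\ge P(\Lambda=0)$. Both $P(\Lambda\ne0)$ and
$$H(\Lambda)+\sum_{C,c,\ell}\pi_\ell b_\ell\tag{S.6}$$
tend to zero with $\eta$. Fix $\eta$ so that both are at most $\varepsilon$.

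**Claim 1.** Consider a triple with conditioning set $C'\in\mathcal C$. Its CMI is zero given $\Lambda=0$. Given $\Lambda=(C,c,\ell)$, there are two cases.

- If $C'=C$, the variables outside $C$ are independent given $(X_C,S)$. By (S.1), the CMI is at most $b_\ell$.
- If $C'\ne C$, the antichain property gives a variable in $C'\setminus C$, and this variable reveals $W$. Given $W$, all $k$ variables are independent, so the CMI is zero.

By (S.1), $I_t$ is at most the quantity (S.6).

**Claim 2.** Given $q$, order the variables by increasing depth, breaking ties arbitrarily. Suppose this order does not respect $t=(A,B\mid C)$, where $C\in\mathcal C$. Let $c$ be the first element of $C$ and let $\ell=d(q_c)$. Some $i\in A$ and some $j\in B$ come after $c$.

Assume $\ell\ge1$. Then $q_i$ and $q_j$ resolve block $\ell$, while $q_c$ does not resolve block $\ell+1$. Under $Q_{C,c,\ell}$, apply Lemma S.2 with
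$$R=X_c^{(\ell+1)},\qquad Y_0=q_c(X_c),\qquad Y_1=q_i(X_i),\qquad Y_2=q_j(X_j).$$
The other digits of the three variables supply the independent channel noise. The variables in $C\setminus\{c\}$ are independent of all others, so $I_t(q)\ge N_\ell/150-2$ under this law. By (S.2), under $f$ we have
$$I_t(q)\ge\pi_\ell(N_\ell/150-2)-1\ge\eta\,d(q_c)/150-3.\tag{S.7}$$
The final bound is trivial for $\ell=0$. Claim 2 now follows from (S.5).

**Claim 3.** The set $\{f>u\}$ has Lebesgue measure at most $1/u$, so $Q_{C,c,\ell}(f>u)\le2^{kN_\ell}/u$. The mean of $\log^+f$ is therefore at most $kN_\ell+2$ under this law, and at most $2$ under the uniform law. By Jensen's inequality, for $0<p<1$,
$$\int f(\log^+f)^p\le2+\sum_{C,c,\ell}\frac{\eta\ell}{N_\ell}(kN_\ell+2)^p<\infty.\qquad∎$$

### S.4 Proof of Theorem 4.1

Lemma 3.1 gives (d)⇒(a), and (a)⇒(b) is immediate.

For (c)⇒(d), start with $U=[k]$. Since $U$ is not a knot, some $c\in U$ lies in no conditioning set of a triple whose sides both meet $U$. Place $c$ next in the order, remove it from $U$, and repeat. When the first element of a triple's conditioning set is placed, one of its sides has already been removed entirely. The order therefore respects every triple.

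It remains to show that a knot $U$ yields the final assertion, which contradicts (b). Consider the triples whose sides both meet $U$. Let $\mathcal C$ consist of the maximal sets among their intersections $C\cap U$, and let $\mathcal T_0$ consist of those triples that attain these sets. Then $\mathcal C$ is an antichain that covers $U$.

Give $X_U$ the density of Theorem 3.1, and let the other variables be uniform and independent of each other and of $X_U$. Intersecting the three sets of a triple with $U$ changes neither its true nor its discretized CMI. Hence $I_t\le\varepsilon$ on $\mathcal T_0$.

For any order on $U$, the first element lies in the conditioning set of a triple in $\mathcal T_0$. The restriction of that triple to $U$ is not respected. Claim 2 of Theorem 3.1 gives the divergence. ∎

### S.5 Proof of Theorem 4.2

An order respects $(i,j\mid C)$ exactly when $i$ or $j$ comes first in $\{i,j\}\cup C$. Thus the condition in the theorem says that every such triple with $|C|=s$ is respected by one of the orders. Triples with smaller conditioning sets are then respected too, as we see by enlarging $C$.

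Given $r$ such orders, Lemma 3.1 provides $r$ sequences of histograms. For each triple one of them converges, and by Lemma 2.1 so does the minimum.

Conversely, take the density of Theorem 3.1 for the antichain of all sets of size $s$, and suppose $r$ fine sequences of discretizations suffice for it. For large $n$, every minimum with $|C|=s$ is below $2$, while all $r$ bounds $M_n$ exceed $2$. The $r$ associated orders must then respect all these triples between them. This proves the formula and its two invariances.

At least $s+1$ orders are always needed. For $s=1$, an order and its reverse suffice. For $s=k-2$, any $k-1$ orders with distinct first elements suffice.

Let $s\ge2$ and suppose $r\le\log\log k$, so that $k\ge4^{2^{r-1}}$. Among any $m^2$ points, two orders agree or are opposite on some $m$ points [6]. Applying this $r-1$ times gives four points on which all $r$ orders agree up to reversal. The middle two never come first in any set containing all four. Thus $r$ orders do not suffice.

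For the upper bound, label the variables by distinct binary strings of length $L=\lceil\log k\rceil$. For $z\in\{0,1\}^L$, order the labels $x$ lexicographically by $x\oplus z$. Then $i$ precedes $c$ exactly when $z$ agrees with $i$ at the first position where $i$ and $c$ differ. Hence $i$ precedes all of $C$ as soon as $z$ matches a certain pattern on at most $s$ positions.

There are at most $(2L)^s$ such patterns. Each is missed by $r$ independent uniform strings with probability at most $\exp(-r2^{-s})$. If $r>s2^s\ln(2L)$, some choice of strings matches them all. ∎

### S.6 Proofs of Corollaries 4.1 and 4.2

Use the density of Sec. S.3 with $\mathcal C=\{\{1\},\{2\},\{3\}\}$. No order respects all three triples in (4.1).

**Corollary 4.1.** By Theorem 3.1, $\max_tI_t(q^n)\to\infty$ almost surely. It remains to compare these values with their plug-in estimates.

We use Lemma 1 of [10]. It states that if a family of partitions has at most $K$ cells each, and splits any $2n$ points in at most $\Delta$ ways, then
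$$P\Bigl(\sup_{\text{partitions}}\ \sum_{\text{cells }E}|P_n(E)-P(E)|>\delta\Bigr)\le4\Delta\,2^Ke^{-n\delta^2/32},$$
where $P_n$ is the empirical law. In our case $K\le n/(\log n)^4$ and $\Delta\le(2n+1)^{3K}$. By the Borel–Cantelli lemma, the supremum is $O((\log n)^{-3/2})$ almost surely.

Two laws on $K$ points at $L^1$ distance $\delta\le1/2$ have entropies within $\delta\log(K/\delta)$ of each other [8]. Each of the four plug-in entropies therefore differs from its population value by $o(1)$. ∎

**Corollary 4.2.** Choose $\ell_0$ with $\eta\ell_0/150-3\ge M$. Let $q^0$ read all digits of each variable up to the end of block $\ell_0$. Let $q'$ read the three variables up to blocks $\ell_0,\ell_0+1,\ell_0+2$, and let $q''$ do so in reverse order.

Given $K$, choose $L$ with $\log K<0.9N_{L+1}$, and replace all labels with $\ell>L$ by $0$. The density is now bounded, and (S.6) does not increase. If $q$ refines $q^0$ and has at most $K$ bins per variable, all depths lie between $\ell_0$ and $L$. Thus (S.7) still applies and gives the lower bound.

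For each triple $(i,j\mid c)$, one of $q',q''$ reads $X_c$ at least one block further than one side, say $X_i$. Consider a label of level $\ell$. If block $\ell$ of $X_i$ is not read, its bin is independent of the other two variables. If it is read, blocks $\ell$ and $\ell+1$ of $X_c$ are read too, and the two cases of Claim 1 apply unchanged. The discretized CMI is therefore at most (S.6). ∎

### S.7 Proof of Theorem 5.1

**Directed acyclic and chordal graphs.** Fix a topological order of a directed acyclic graph, and apply Lemma 3.1 to its reverse. For every vertex, the discretized CMI with its non-parent predecessors, given its parents, tends to zero. For a vertex without parents it is exactly zero.

By the chain rule, the statements whose discretized CMI tends to zero are closed under the semigraphoid axioms. Every d-separation follows from the statements above by these axioms [19]. This proves the directed case. A chordal graph has an acyclic orientation whose d-separations are exactly its separations [9], so it also survives.

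**The density for a non-chordal graph.** Choose a chordless cycle of length $m\ge4$. Variables outside it are independent and uniform. On the cycle, interpret the tag of $x_u$ as pointing to one of the two neighbours of $u$. Let $S_\ell(x)$ be the first $b_\ell$ digits of $x^{(\ell)}$. For adjacent $u,v$ on the cycle, define
$$
\begin{aligned}
\alpha_\ell(u,v)&=2^{N_\ell-b_\ell}\,\mathbf 1\{x_u\text{ points to }v\}\,\mathbf 1\bigl\{x_u^{(\ell)}=\mathrm{Ext}_\ell\bigl(x_v^{(\ell+1)},S_\ell(x_u)\bigr)\bigr\},\\
\beta_\ell(u,v)&=2^{b_\ell}\,\mathbf 1\{S_\ell(x_u)=S_\ell(x_v)\},\\
\psi_{uv}&=1+\sum_{\ell\ge1}\ell^{-2}\bigl(\alpha_\ell(u,v)+\alpha_\ell(v,u)+N_\ell^{-1/m}\beta_\ell(u,v)\bigr).
\end{aligned}
$$
Let $Z=\int\prod\psi_{uv}$, where the product runs over the edges of the cycle.

We claim that $Z<\infty$. Expand the product into monomials, each with one factor $1$, $\alpha$ or $\beta$ per edge, and set the coefficients aside. A monomial with two $\alpha$-factors that have the same first argument vanishes, because a tag cannot point both ways.

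In any other monomial containing an $\alpha$-factor, take a factor $\alpha_\ell(u,v)$ with least $\ell$. No other factor depends on the last $N_\ell-b_\ell$ digits of $x_u^{(\ell)}$. Indeed, $\beta$-factors read only seeds, and another $\alpha$-factor can read $x_u$ only in a block beyond $\ell$. Integrating over these digits replaces $\alpha_\ell(u,v)$ by a function bounded by $1$. Repeating this removes all $\alpha$-factors.

The remaining $\beta$-factors of different levels use disjoint digits. Those of one level integrate to $1$ if their edges form a forest. Hence every monomial has integral at most $1$, except those with the same $\beta_\ell$ on all $m$ edges, which have integral $2^{b_\ell}$. It follows that
$$Z\le\Bigl(1+3\sum_\ell\ell^{-2}\Bigr)^m+\sum_\ell\ell^{-2m}\,2^{b_\ell}/N_\ell<\infty.$$
The potentials are thus finite almost everywhere. The density $f=Z^{-1}\prod\psi_{uv}$ is at least $1/Z$. It factorizes over edges, and is therefore Markov to $G$ [9].

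**The lower bound.** Given $q$, let $c$ be a cycle vertex of least depth $\ell$, and assume $\ell\ge1$. Its two neighbours $i,j$ on the cycle are not adjacent in $G$. Consider the monomial with factors $\alpha_\ell(i,c)$ and $\alpha_\ell(j,c)$, and with $\beta_\ell$ on the other $m-2$ edges. It is one quarter of the density of the following law $Q$:

- the tags of $X_i$ and $X_j$ point to $c$;
- all cycle variables except $X_c$ share one uniform seed $S$ in block $\ell$;
- block $\ell$ of both $X_i$ and $X_j$ equals $\mathrm{Ext}_\ell(X_c^{(\ell+1)},S)$;
- all remaining digits are uniform and independent of each other and of $S$.

Restoring the coefficient of this monomial, we obtain $P\ge\pi Q$ with
$$\pi=\frac{\ell^{-2m}N_\ell^{\,2/m-1}}{4Z}.$$

The maps $q_i$ and $q_j$ resolve block $\ell$. Fixing a tag at most doubles the equivocation, since its average over the two tag values is at most $N_\ell/10$. The map $q_c$ does not resolve block $\ell+1$. Lemma S.2 therefore gives
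$$I_Q(qX_i;qX_j\mid qX_c)\ge N_\ell/150-2.$$

Under $Q$, the variables in $D=[k]\setminus\{i,j,c\}$ are independent of $(X_i,X_j,X_c)$ given $S$. By the chain rule, also conditioning on $qX_D$ lowers the CMI by at most $I_Q(qX_i;qX_D\mid qX_c)\le b_\ell$. By (S.2),
$$I_P\bigl(qX_i;qX_j\mid qX_{[k]\setminus\{i,j\}}\bigr)\ge\frac{N_\ell^{2/m}}{4Z\,\ell^{2m}}\left(\frac1{150}-\frac{2+b_\ell}{N_\ell}\right)-1.$$
The right-hand side tends to infinity with $\ell$. By (S.5), $\ell\to\infty$ along every fine sequence. ∎
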